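# A Short Proof of Transformational Optimality for Consistent Associative Hierarchical Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ladický, Russell, Kohli and Torr minimise the energy of an associative hierarchical random field (AHRF) by range moves. Their main result has two parts. First, the best range move is given by a minimum cut, provided the pixel potentials are metrics (semi-metrics for swaps) and the edges between auxiliary variables are star metrics. Second, if the field is hierarchically consistent and the auxiliary variables start at optimal labels, this move is also the best move for the higher-order energy.

We give a short, self-contained proof of both parts. The auxiliary part of the energy is a sum of one submodular function per label, and consistency allows these functions to be minimised independently. The proof needs no reparameterisation and uses one graph for all moves. It also removes the earlier requirement that, for swaps, there be no edges between auxiliary variables.

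**Index Terms**—Random Fields, Discrete Energy Minimisation, Graph Cuts, Submodularity.

## 1 Introduction

An AHRF (Ladický et al, 2014) places layers of auxiliary variables above the pixels of an image. Each auxiliary variable either takes an object label, and pays for the children and neighbours that disagree with it, or takes a free label $L_F$. Minimising over the auxiliary variables leaves a higher-order energy on the pixels, and this is the energy of interest.

Range moves act on the pixels and the auxiliary variables together, but offer each variable at most three labels. The central result of Ladický et al (2014, sections 4 and 5) is that, for suitable pairwise potentials, these moves can be computed by graph cuts, and that in a hierarchically consistent field the restriction to three labels loses nothing. They call the second property *transformational optimality*. We collect these claims, with their hypotheses, as Theorem 1.

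### 1.1 Overview of the Proof

We describe a labelling by the set of variables that take each object label. The auxiliary part of the energy is then a sum of one submodular function per label, and the labels interact only through the requirement that their sets be disjoint.

In a consistent field this requirement can be dropped, because two disjoint sets cannot both contain a majority of the children of a variable. Each label can therefore be optimised alone. A label whose pixels do not change may keep its set, which settles swaps. A label that only loses pixels need not gain any variable, which settles expansions.

Section 4 gives this argument and section 5 gives the graph. Together they are the whole proof.

## 2 Random Field Formulation

### 2.1 Hierarchical Random Fields

Let $\mathcal L$ be a finite set of at least two labels, and let $\Delta(\cdot)$ be 1 if its argument is true and 0 otherwise. There are finitely many nodes, arranged in layers. The bottom layer $\mathcal V$ consists of the *pixels*, which take labels in $\mathcal L$. The other nodes form the set $\mathcal A$ of *auxiliary nodes*, which take labels in $\mathcal L\cup\{L_F\}$. Each $c\in\mathcal A$ has a set $C(c)$ of children in the layer below, and each node has a weight $w_v\ge0$. Different nodes may share children.

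We write $\mathbf z$ for a labelling of all nodes and $\mathbf x$ for its restriction to the pixels. The energy has the following real-valued terms.

1. A pixel energy $E_0(\mathbf x)=\sum_i\psi_i(x_i)+\sum_{ij}\psi_{ij}(x_i,x_j)$.
2. A unary cost $\phi_c(z_c)$ for each $c\in\mathcal A$.
3. An inter-layer cost $w_v\,k_c(z_c)\,\Delta(z_v\ne z_c)$ for each $v\in C(c)$.
4. A star metric $\big(K_{cd}(z_c)+K_{cd}(z_d)\big)\Delta(z_c\ne z_d)$ for each edge $cd$ between auxiliary nodes.

The functions $k_c$ and $K_{cd}$ are non-negative and vanish at $L_F$. Items 3 and 4 are equations (16) and (44) of Ladický et al (2014).

An edge in item 4 is a sum of two terms of the shape found in item 3, one paid by each endpoint. Collecting coefficients gives

$$
E(\mathbf z)=E_0(\mathbf x)+\sum_{c\in\mathcal A}\Big(\phi_c(z_c)+\sum_{v\ne c}a_{cv}(z_c)\,\Delta(z_v\ne z_c)\Big),
\tag{1}
$$

where $a_{cv}\ge0$ and $a_{cv}(L_F)=0$. The proof uses only this form.

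The *higher-order energy* $\bar E(\mathbf x)$ is the minimum of $E(\mathbf z)$ over all extensions $\mathbf z$ of $\mathbf x$. We call $\mathbf z$ *tight* if $E(\mathbf z)=\bar E(\mathbf x)$.

We call $\psi_{ij}$ a *semi-metric* if it is non-negative and $\psi_{ij}(l,l)=0$ for all $l$. It is a *metric* if it also satisfies the triangle inequality. Symmetry will not be needed.

### 2.2 Range Moves

A move gives each node a list of permitted labels. It is *optimal* if it minimises $E$ subject to these lists. Let $\mathbf z$ be the current labelling and let $\alpha\ne\beta$ be labels in $\mathcal L$.

- In a *range $\alpha$-expansion*, node $v$ has the list $\{z_v,L_F,\alpha\}$.
- In a *range $\alpha\beta$-swap*, a node whose label lies in $\{\alpha,L_F,\beta\}$ has that set as its list. Every other node keeps its label.

In both cases $L_F$ is omitted from the lists of pixels. On the pixels these are therefore the ordinary expansions and swaps of Boykov et al (2001).

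### 2.3 Hierarchical Consistency

A set $S$ of nodes *holds a majority at* $c\in\mathcal A$ if

$$
\sum_{v\in C(c)\cap S}w_v>\frac12\sum_{v\in C(c)}w_v .
$$

Let $\mathbf z^{c}$ be the labelling obtained from $\mathbf z$ by *freeing* $c$, that is, by giving it the label $L_F$. The field is *hierarchically consistent* if, for every $\mathbf z$ and every $c\in\mathcal A$ with $z_c\ne L_F$,

$$
E(\mathbf z)\le E(\mathbf z^{c})\ \Longrightarrow\ \{v:z_v=z_c\}\text{ holds a majority at }c.
\tag{2}
$$

This is condition (39) of Ladický et al (2014). It is printed there with $\ge$ on the left, but the accompanying text describes (2). Section 6.1 shows that the printed direction must be a misprint.

### 2.4 The Main Theorem

**Theorem 1.** *Consider an AHRF as in section 2.1.*

*(a) Suppose the $\psi_{ij}$ are metrics (for expansions) or semi-metrics (for swaps). From any labelling, an optimal range move is given by one minimum cut. Apart from the terminals, the graph has at most one vertex per pixel and two per auxiliary node. The same holds if the lists are replaced by non-empty subsets.*

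*(b) Suppose the field is hierarchically consistent and the current labelling $\mathbf z$ is tight. Let $\mathbf z^*$ be an optimal range $\alpha$-expansion (or range $\alpha\beta$-swap) from $\mathbf z$. Then $\mathbf z^*$ is tight, and $\mathbf x^*$ minimises $\bar E$ over all $\alpha$-expansions (or $\alpha\beta$-swaps) of $\mathbf x$.*

*(c) Suppose $|\mathcal L|=2$ and the $\psi_{ij}$ are semi-metrics. Then an optimal range swap minimises $E$ globally, and so does any labelling that no range expansion improves.*

Part (b) is transformational optimality. Its conclusion restores its hypothesis, so it applies to every move of a run that starts from a tight labelling. The earlier argument also starts from optimal auxiliary labels; section 6.2 shows that this is necessary and easily arranged.

The last sentence of (a) covers ordinary expansions and swaps of the pairwise energy, including those that involve $L_F$. It thus gives the conclusion that Ladický et al (2014) draw from their Lemma 1.

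## 3 Relation to Previous Work

### 3.1 Earlier Proofs

The theorem is due to Russell et al (2010) and Ladický et al (2014). The two-layer case without auxiliary edges goes back to Kohli et al (2008).

For (a), Ladický et al (2014) treat ordinary expansions by reparameterising the energy into a metric. For range moves they build four gadgets, check them by enumerating states, and then adjust them for nodes already labelled $\alpha$ or $L_F$. One can instead appeal to general constructions for ordered labels (Ishikawa, 2003; Schlesinger and Flach, 2006) or tree metrics (Isack et al, 2017), but these do not address (b).

We keep the original encoding by two Boolean variables, and our identity (6) is close to the inter-layer formula (20) of Russell et al (2010). The saving comes from the form (1), which lets that one identity handle every auxiliary term of every move.

For (b), both papers observe that at most one label can hold a majority at a node, and induct on the layers. We use this observation in Lemma 2. For expansions they then state, without a detailed argument, that an optimal auxiliary label stays fixed or becomes $L_F$ or $\alpha$. The majority observation alone does not give this, since a free node might come to prefer a label other than $\alpha$ once its neighbours change. Their argument for swaps excludes edges between auxiliary nodes. Section 4 proves the expansion step and needs no such exclusion.

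### 3.2 Decomposition by Label

Splitting an associative energy into one submodular function per label is the basis of the method of Osokin et al (2011), extended to higher-order terms by Osokin and Vetrov (2015). They reconcile the subproblems with Lagrange multipliers. Gridchyn and Kolmogorov (2013) use such a splitting for star and tree metrics, and reconcile the minimisers through convexity of the unary terms. Fix et al (2013) show that sums of per-label submodular functions have submodular expansion moves. Lemma 1 below is the standard monotonicity argument of Topkis (1978).

Our contribution is to note that (2) makes the subproblems independent, after which (b) follows from these familiar ideas. None of the cited results is assumed in the proof.

## 4 Transformational Optimality

### 4.1 Splitting the Energy by Label

For $l\in\mathcal L$, the *class* of $l$ in $\mathbf z$ is $Z_l=\{v:z_v=l\}$. The *pixel part* of a set $S$ of nodes is $S\cap\mathcal V$, and we write $X_l$ for the pixel part of $Z_l$. Define

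$$
f_l(S)=\sum_{c\in S\cap\mathcal A}\Big(\phi_c(l)-\phi_c(L_F)+\sum_{v\notin S}a_{cv}(l)\Big).
$$

Grouping the auxiliary nodes in (1) by their labels gives

$$
E(\mathbf z)=E_0(\mathbf x)+\sum_{c\in\mathcal A}\phi_c(L_F)+\sum_{l\in\mathcal L}f_l(Z_l).
\tag{3}
$$

Each $f_l$ is a sum of multiples of $\Delta(c\in S)$ and non-negative multiples of $\Delta(c\in S,\ v\notin S)$. These functions are submodular, so

$$
f_l(S\cap T)+f_l(S\cup T)\le f_l(S)+f_l(T).
\tag{4}
$$

Call $S$ *$l$-optimal* if it minimises $f_l$ among all sets with the same pixel part.

**Lemma 1.** *If $S$ and $T$ are $l$-optimal and $S\cap\mathcal V\subseteq T\cap\mathcal V$, then $S\cap T$ and $S\cup T$ are $l$-optimal.*

*Proof:* The set $S\cap T$ has the pixel part of $S$, and $S\cup T$ has that of $T$. Hence $f_l(S\cap T)\ge f_l(S)$ and $f_l(S\cup T)\ge f_l(T)$. By (4), both are equalities. □

**Lemma 2.** *Let the field be hierarchically consistent and fix $\mathbf x$. For each $l\in\mathcal L$, let $S_l$ be any $l$-optimal set with pixel part $X_l$. Then the $S_l$ are the classes of a tight extension of $\mathbf x$. Conversely, in every tight labelling each class $Z_l$ is $l$-optimal.*

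*Proof:* Call a set *supported* if it holds a majority at each of its auxiliary nodes.

Each $S_l$ is supported. To see this, extend $\mathbf x$ by giving the label $l$ to the auxiliary nodes of $S_l$ and $L_F$ to the others. By (3), freeing a node $c\in S_l\cap\mathcal A$ changes the energy by $f_l(S_l\setminus\{c\})-f_l(S_l)\ge0$. So (2) applies at $c$.

Two supported sets with no common pixel are disjoint. Otherwise, take a common node in the lowest possible layer. It is auxiliary, so both sets hold a majority at it. They then share one of its children, which lies in a lower layer, a contradiction.

The $S_l$ are therefore disjoint, and giving $L_F$ to all remaining nodes defines an extension of $\mathbf x$. This extension minimises every term $f_l$ of (3) at once. It is thus tight, and every other tight extension must minimise every term as well. □

### 4.2 Swap and Expansion Moves

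*Proof of Theorem 1(b):* Let $\mathbf x'$ be any swap or expansion of $\mathbf x$, as appropriate. We show that the range move permits a tight extension $\mathbf z'$ of $\mathbf x'$.

By Lemma 2, each current class $Z_l$ is $l$-optimal, and any choice of $l$-optimal sets $S_l$ with pixel parts $X'_l$ defines a tight $\mathbf z'$. It remains to choose these sets well.

*Swap.* For $l\notin\{\alpha,\beta\}$ we have $X'_l=X_l$, so take $S_l=Z_l$. The nodes of these classes keep their labels, and all other nodes receive $\alpha$, $L_F$ or $\beta$.

*Expansion.* For $l\ne\alpha$ we have $X'_l\subseteq X_l$, so Lemma 1 lets us replace $S_l$ by $S_l\cap Z_l$. Every node then keeps its label or receives $L_F$ or $\alpha$.

In both cases $\mathbf z'$ is permitted, and so

$$
\bar E(\mathbf x^*)\le E(\mathbf z^*)\le E(\mathbf z')=\bar E(\mathbf x').
$$

Thus $\mathbf x^*$ is the best move for $\bar E$. Taking $\mathbf x'=\mathbf x^*$ shows that $\mathbf z^*$ is tight. □

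The implementation of Ladický et al (2014) holds fixed the nodes already labelled $\alpha$ during an expansion. The proof covers this variant too: since $X_\alpha\subseteq X'_\alpha$, Lemma 1 also lets us replace $S_\alpha$ by $S_\alpha\cup Z_\alpha$.

## 5 Graph Construction for Range Moves

A *cut function* of Boolean variables is an affine function plus a non-negative combination of products $s(1-t)$. It is minimised by one minimum cut, as follows (see Kolmogorov and Zabih, 2004). Let the value 1 denote the source side. A term $\lambda s(1-t)$ is an arc from $s$ to $t$ of capacity $\lambda$. Up to a constant, a linear term is $\lambda s$ or $\lambda(1-s)$ with $\lambda\ge0$, which is an arc to the sink or from the source.

Fixing a variable, or identifying two variables, turns a cut function into a cut function.

### 5.1 One Graph for All Moves

*Proof of Theorem 1(a):* In either move, the list of each node $v$ lies in $\{\alpha,L_F,r_v\}$ for some $r_v\in\mathcal L\setminus\{\alpha\}$. Encode its new label $u_v$ by

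$$
p_v=\Delta(u_v=\alpha),\qquad q_v=\Delta(u_v\ne r_v).
$$

The labels $r_v,L_F,\alpha$ correspond to $(p_v,q_v)=(0,0),(0,1),(1,1)$. We exclude the fourth state by adding $Mp_v(1-q_v)$ with $M$ sufficiently large.

To remove $\alpha$, $L_F$ or $r_v$ from a list, substitute $p_v=0$, $p_v=q_v$ or $q_v=1$ respectively. In particular, a pixel needs at most one variable. It remains to write each term of (1) as a cut function.

The unary costs of auxiliary nodes are affine:

$$
\phi_c(u_c)=\phi_c(\alpha)\,p_c+\phi_c(L_F)\,(q_c-p_c)+\phi_c(r_c)\,(1-q_c).
\tag{5}
$$

So are those of pixels, by the same formula with $p_i=q_i$.

Put $q_{cv}=q_v$ if $r_v=r_c$, and $q_{cv}=1$ otherwise. In both cases $q_{cv}=\Delta(u_v\ne r_c)$. Since $a_{cv}(L_F)=0$,

$$
a_{cv}(u_c)\,\Delta(u_v\ne u_c)=a_{cv}(\alpha)\,p_c(1-p_v)+a_{cv}(r_c)\,q_{cv}(1-q_c),
\tag{6}
$$

which is a cut function.

Finally, $\psi_{ij}$ is affine if either pixel has only one permitted label. Otherwise it is an affine function plus $p_i(1-p_j)$ times

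$$
\psi_{ij}(r_i,\alpha)+\psi_{ij}(\alpha,r_j)-\psi_{ij}(r_i,r_j).
$$

For an expansion, this coefficient is non-negative by the triangle inequality. For a swap, it is non-negative because $r_i=r_j=\beta$. □

### 5.2 Two Labels

*Proof of Theorem 1(c):* When $\mathcal L=\{\alpha,\beta\}$, a range swap permits every labelling. This proves the first claim.

For the second, order the labels as $\beta<L_F<\alpha$. The encoding of the swap above respects componentwise maxima and minima, and cut functions are submodular. Hence, for any $\mathbf z$ and $\mathbf u$,

$$
E(\max(\mathbf z,\mathbf u))+E(\min(\mathbf z,\mathbf u))\le E(\mathbf z)+E(\mathbf u).
$$

The maximum is a range $\alpha$-expansion of $\mathbf z$, and the minimum is a range $\beta$-expansion. If neither improves $\mathbf z$, the left side is at least $2E(\mathbf z)$. So $E(\mathbf z)\le E(\mathbf u)$ for all $\mathbf u$. □

## 6 The Hypotheses of Transformational Optimality

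This section is not needed for the proof of Theorem 1. Both examples have one pixel of weight 1 and one auxiliary node $c$ above it. We write their labellings as pairs, with the pixel first.

### 6.1 Consistency

Take $\mathcal L=\{\alpha,\beta,\gamma\}$ and $k_c=2$ on $\mathcal L$. Let the pixel costs of $\alpha,\beta,\gamma$ be $0,10,10$, and let $\phi_c$ take the values $5,1,0,10$ at $\alpha,\beta,\gamma,L_F$.

The labelling $(\beta,\beta)$ is tight. Its optimal range $\alpha$-expansion is $(\alpha,\beta)$, of energy 3. This is not tight, because $(\alpha,\gamma)$ has energy 2. So consistency cannot be dropped from (b).

In this example freeing $c$ always strictly increases the energy, so condition (2) with $\ge$ in place of $\le$ holds vacuously. The printed direction of the inequality therefore cannot be the intended one.

### 6.2 The Starting Labelling

Take $\mathcal L=\{\alpha,\beta\}$ and $k_c=3$ on $\mathcal L$. Let the pixel costs of $\alpha,\beta$ be $10,0$, and let $\phi_c$ take the values $1,0,1$ at $\alpha,\beta,L_F$. This field is consistent. The optimal range $\alpha$-expansion leaves $(\beta,L_F)$ unchanged, although $(\beta,\beta)$ is cheaper. So (b) can fail from a start that is not tight.

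In a consistent field, Lemma 2 gives a tight extension of any $\mathbf x$ with one minimum cut per label. For expansions, even this step can be omitted.

**Proposition 1.** *In a hierarchically consistent field, start from any labelling and apply optimal range expansions as defined in section 2.2. Once every label of $\mathcal L$ has been expanded, the labelling is tight.*

*Proof:* Let $\mathbf z'$ be an optimal range $\alpha$-expansion from $\mathbf z$. Suppose that $l=\alpha$ or that $Z_l$ is $l$-optimal. By Lemma 2, it suffices to show that $Z'_l$ is $l$-optimal.

The move may free any auxiliary node, so by (2) every class of $\mathbf z'$ is supported. Let $T$ be $l$-optimal with pixel part $X'_l$. If $l\ne\alpha$, Lemma 1 lets us take $T\subseteq Z_l$.

As in the proof of Lemma 2, $T$ is supported and hence disjoint from the other classes of $\mathbf z'$. Replacing the class $Z'_l$ by $T$, and freeing the nodes of $Z'_l\setminus T$, therefore gives a permitted labelling. Optimality of $\mathbf z'$ and (3) give $f_l(Z'_l)\le f_l(T)$. □

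## 7 Conclusion

In a hierarchically consistent AHRF with the pixels fixed, each label solves its own submodular problem. Transformational optimality from a tight labelling follows from this independence and one application of the submodular inequality. The same argument covers swaps and expansions, with overlapping segments, any number of layers, and star-metric edges between auxiliary nodes.
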